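# Repeated queue replacement: finding optimal dynamic tolls from observed delays in merging networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The queue replacement principle (QRP) says that equilibrium queueing delays equal optimal tolls. With several bottlenecks, it has been proved only for restricted preferences. This study establishes a repeated form of the principle for networks of point queues. The toll of each trip is the running average of a scaled logarithm of its past delays, so the rule needs no information on demand or preferences.

Commuters reach an equilibrium in each round and may differ in their preferred times, schedule delay functions and values of time. We assume Lipschitz costs that increase with delay, finite reservation costs and continuously distributed values of time.

In every merging network, including all morning corridors and trees, the average delay tends to zero and the average total cost tends to the queue-free system optimum, whichever equilibria occur. In a general network, the long-run average cost is at most the optimum with capacities divided by $\chi$, where $\chi-1$ is the largest number of diverges on a route. If routes never rejoin, no nonnegative Lipschitz toll based on route and entry time can guarantee a smaller factor. With such tolls, the first best can be guaranteed exactly on merging networks. The convergence bound is logarithmic when values of time have bounded densities. Under logit choice, a rule that records only whether a trip was delayed has excess cost $O(\log n/\sqrt n)$ after $n$ rounds.

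## 1. Introduction

### 1.1. Background

At the bottleneck of Vickrey (1969), a toll that copies the equilibrium queue removes that queue. A road manager can therefore read the optimal price off the road. Sakai et al. (2022) called this property the queue replacement principle (QRP) and proved it for corridors with several bottlenecks. Their commuters share a preferred arrival time and a value of time. Their schedule delay functions are proportional, with slopes restricted by the ratios of successive capacities.

That paper left three questions open. What happens when values of time and preferred times differ? What happens on trees and evening corridors? How is the dynamic user equilibrium (DUE) related to the dynamic system optimum (DSO) when the QRP fails?

A single observation cannot reveal the optimal toll in such generality. Multiplying each commuter's costs by a personal value of time leaves the untolled equilibrium unchanged but alters the optimal toll. The manager can, however, observe the road again after imposing a toll.

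**Definition 1.1.** The *repeated QRP* holds for a layout of links and routes if some rule, using only previously observed delays, has the following property. The average delay tends to zero, and the limit superior of the average total cost is at most the DSO cost. This must hold for all capacities, all populations admitted in Section 2, and every choice of equilibrium in every round.

### 1.2. Purpose

This study determines the layouts on which the repeated QRP holds. Let $V^m(z)$ be the queueing delay of trip $z$ in round $m$. Starting without tolls, the manager posts

$$
P^{n+1}(z)=\frac1n\sum_{m=1}^{n}\frac{\log\bigl(1+mV^m(z)\bigr)}{\sqrt{\log(m+1)}}. \tag{1}
$$

The difficulty is that a queue does more than impose a cost. It also changes when a commuter meets the next bottleneck, and commuters value it differently. Observed flows are therefore not the demand at the posted prices, and the usual subgradient argument does not apply.

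The logarithm deals with both effects. Unknown values of time are multiplicative distortions, which it turns into small additive errors. The first-in-first-out (FIFO) discipline then shows that the shifts in timing also cause only a small error.

### 1.3. Literature review

Akamatsu et al. (2021) relate equilibrium queues to optimal prices at one bottleneck, and Fu et al. (2022) do so for homogeneous commuters in a corridor. Sakai et al. (2025) give a test for queue replacement with route choice and homogeneous users. Sakai et al. (2026) allow distributed preferred times with endogenous residence, keeping a common value of time and a slope condition.

Pricing by trial and error was advocated by Vickrey (1993). Guarantees for static networks include Yang et al. (2004, 2010) and Jalota et al. (2023), and Seo (2020) treats a single bottleneck. The rule closest to (1) is the Δ-tolling of Sharon et al. (2017), which charges a smoothed multiple of observed delay and was evaluated on dynamic networks by simulation. The idea of averaging delays is theirs. Wada and Akamatsu (2013) instead elicit preferences through permit auctions.

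With known costs, Frascaria and Olver (2022) and Graf et al. (2026) construct tolls that make a given dynamic flow an equilibrium. The former already note that such tolls need not exclude other equilibria.

Our counting argument is related to the overdemanded sets of Demange et al. (1986). The potential that we telescope is the one used to analyze follow-the-leader algorithms (Kalai and Vempala, 2005).

The contributions, which are new to our knowledge, are as follows.

1. **Proof of the repeated QRP.** Under Assumptions 2.1 and 2.2, rule (1) attains the DSO on average in merging networks. It needs neither uniqueness of equilibrium nor a condition linking slopes to capacities.
2. **A guarantee for all networks.** Under the same assumptions, diverges cost at most a capacity factor $\chi$.
3. **A polynomial rate under logit choice.** One bit per trip and round suffices.
4. **Sharpness.** For tolls based on route and entry time, the factor $\chi$ is optimal when routes never rejoin. The repeated QRP fails on every layout that is not merging.

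### 1.4. Structure of this paper

Section 2 describes the model, and Section 3 gives two inequalities for the logarithm of the delay. Section 4 derives the convergence results. Section 5 shows their limits, and Section 6 concludes. All proofs are in Appendix B.

## 2. Model settings

### 2.1. Networks and commuters

Each link $i$ of a finite directed network consists of a bottleneck of capacity $\mu_i>0$, followed by a free-flow segment of positive duration. A finite set $\mathcal R$ of routes covers the links, and no route visits a node twice. Let $d_r$ be the free-flow time of route $r$, and $d_{r,i}$ the free-flow time from bottleneck $i$ to the end of $r$.

A *trip* is a pair $z=(r,s)\in\mathcal R\times[0,T]$. It enters route $r$ at time $s-d_r$, so it arrives at $s$ if it meets no queue. Commuters can also choose an outside alternative $o$, which has no toll and no delay.

There are finitely many groups $k$. A commuter's *type* is $(k,\alpha)$, where the value of time $\alpha$ lies in $[\underline\alpha,\overline\alpha]\subset(0,\infty)$. Within group $k$, it is distributed according to a finite measure $\nu_k$. We write $\nu$ for the measure on all types and $Q>0$ for its mass.

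A *toll* is a function $P\ge0$ of the trip. Except under logit choice, tolls are Lipschitz in $s$. A trip with queueing delay $v$ costs

$$
\alpha C_k(z,v)+P(z).
$$

Write $c_k(z)=C_k(z,0)$. The reservation cost is $c_k(o)=\bar c_k\in[0,\infty)$, and $M=\overline\alpha\max_k\bar c_k$.

**Assumption 2.1.** Each $C_k$ is nonnegative and Lipschitz in $(s,v)$. There are constants $0<a\le A$ such that, for all types, all trips and $v'\ge v\ge0$,

$$
a(v'-v)\le\alpha\bigl(C_k(z,v')-C_k(z,v)\bigr)\le A(v'-v).
$$

The horizon starts early enough that $c_k(r,0)>\bar c_k$ for all $k$ and $r$.

The usual cost $d_r+v+\phi_k(s+v)$ has the required slopes whenever the schedule delay $\phi_k$ is Lipschitz and its slope stays above a constant greater than $-1$. Convexity is not needed. Origins and destinations are encoded by making unavailable routes cost more than $\bar c_k$. Reservation costs may be arbitrarily large.

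**Assumption 2.2.** The measures $\nu_k$ have no atoms.

Under this assumption, $\omega(\ell)=\sum_k\sup_x\nu_k([x-\ell,x+\ell])$ tends to zero as $\ell\to0$.

### 2.2. Physical conditions and equilibrium

A *state* is a measure $\pi$ on types and alternatives, with type marginal $\nu$ and bounded trip rates $q_r(s)$. Write $\langle f,q\rangle=\sum_r\int_0^Tf(r,s)q_r(s)\,ds$.

Bottlenecks are initially empty FIFO point queues. Let $\lambda_i$ and $x_i$ be the inflow and outflow rates, and let $w_i(t)$ be the delay of a vehicle reaching bottleneck $i$ at time $t$. Almost everywhere,

$$
\mu_i\dot w_i=\lambda_i-x_i,\qquad 0\le x_i\le\mu_i,\qquad x_i=\mu_i\ \text{ if }w_i>0. \tag{2}
$$

Thus $w_i$ is Lipschitz and compactly supported, $\dot w_i\ge-1$, and the set $\{w_i>0\}$ has measure at most $Q/\mu_i$.

The functions $w_i$ determine the delay $V(z)$ of every trip, whether used or not. It is Lipschitz in $s$ and at most $\bar V=Q\sum_i1/\mu_i$. The total delay and the total cost excluding tolls are

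$$
D=\langle V,q\rangle=\sum_i\mu_i\int w_i\,dt,\qquad Z=\int\alpha C_k(z,V(z))\,d\pi.
$$

A state is a *DUE under $P$* if almost every commuter minimizes $\alpha C_k(z,V(z))+P(z)$ over all alternatives.

It is a *logit equilibrium* with dispersion $\sigma>0$ if each type chooses according to a density $p$ proportional to $\exp\bigl(-[\alpha C_k(z,V(z))+P(z)]/\sigma\bigr)$, as in de Palma et al. (1983). Densities refer to Lebesgue measure on trips plus a unit mass at $o$.

**Lemma 2.1.** Under Assumption 2.1, every Lipschitz toll has a DUE, and every bounded measurable toll has a logit equilibrium.

### 2.3. Dynamic system optimal problem

As in Sakai et al. (2022), the benchmark is the best state without queues. Let $\mathcal X$ be the set of rates $q\ge0$, extended by zero outside $[0,T]$, such that

$$
\sum_{r\ni i}q_r(t+d_{r,i})\le\mu_i\qquad\text{for all }i\text{ and almost all }t.
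$$

For $\theta\ge1$, the problem with capacities divided by $\theta$ is

$$
[\mathrm{DSO}(\theta)]\qquad Z^{\mathrm{SO}}(\theta)=\min\Bigl\{\int\alpha c_k(z)\,d\pi:\ \theta q\in\mathcal X\Bigr\}.
$$

We abbreviate $Z^{\mathrm{SO}}(1)$ to $Z^{\mathrm{SO}}$. Define

$$
R(P)=\int\min_z\bigl[\alpha c_k(z)+P(z)\bigr]d\nu,\qquad H(P)=\sup_{q\in\mathcal X}\langle P,q\rangle.
$$

The function $H$ is sublinear. Every feasible state satisfies $R(P)\le\int\alpha c_k\,d\pi+\langle P,q\rangle$, so

$$
G_\theta(P):=R(P)-H(P)/\theta\le Z^{\mathrm{SO}}(\theta). \tag{3}
$$

A toll is *optimal* if $G_1(P)=Z^{\mathrm{SO}}$. Equality in (3) then makes every DSO state a DUE under $P$.

### 2.4. Merges and diverges

A link is *terminal* if some route ends with it, or if two routes through it continue on different links. All routes through a nonterminal link $i$ continue on the same link, denoted by $i^+$.

**Definition 2.1.** The *diverge index* $\chi$ is the largest number of terminal links on one route. A network is *merging* if $\chi=1$.

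The last link of a route is always terminal, so $\chi-1$ counts the diverges that a route passes. In a merging network, routes that meet stay together. Morning corridors and many-to-one trees are merging, and commuters in them may still choose among ramps. An evening corridor with $N$ bottlenecks, each followed by an exit, has $\chi=N$.

## 3. What a queue reveals

### 3.1. Capacity side

The first inequality uses only the queue dynamics.

**Lemma 3.1.** There is a constant $\Gamma$, depending only on the network, $Q$ and $T$, with the following property. For every state and every function $\psi(v)=\gamma\log(1+bv)$ with $\gamma,b>0$,

$$
H(\psi(V))\le\chi\,\langle\psi(V),q\rangle+\gamma\Gamma. \tag{4}
$$

Moreover,

$$
H(\mathbf 1_{V>0})\le\chi\,\langle\mathbf 1_{V>0},q\rangle. \tag{5}
$$

In a merging network, (5) says that the delayed commuters are at least as numerous as any queue-free traffic that could be placed on the delayed trips. A queue is therefore evidence that capacity is scarce. It is essential that the error in (4) does not depend on $b$.

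**Proposition 3.1 (No self-fulfilling queues).** Let Assumption 2.1 hold. Suppose that a toll has a DUE whose rates satisfy $\theta q^*\in\mathcal X$ for some $\theta>\chi$. Then every DUE under that toll has $D=0$.

### 3.2. Commuter side

Put

$$
\gamma_n=\frac1{\sqrt{\log(n+1)}},\qquad \psi_n(v)=\gamma_n\log(1+nv),\qquad \varepsilon_n=\gamma_n+\omega(n^{-1/4}).
$$

**Lemma 3.2.** Under Assumptions 2.1 and 2.2, there are constants $K$ and $n_0\ge2$ with the following property. Take $n\ge n_0$, any toll $P$ and any DUE under $P$. Set $f=\psi_n(V)$ and $P^+=((n-1)P+f)/n$. Then

$$
nR(P^+)-(n-1)R(P)\ \ge\ Z+(1-K\varepsilon_n)\langle f,q\rangle-K\varepsilon_n. \tag{6}
$$

The idea is that a commuter accepts a delay only if the trips that would be best in free flow have at least a comparable delay. On a logarithmic scale, comparable delays are almost equal. Commuters therefore cannot escape much of the added charge $f$ by changing their trips.

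## 4. Repeated queue replacement principle

### 4.1. Convergence of the rule

Set $P^1=0$. In round $n$, an arbitrary DUE under $P^n$ occurs, and its variables carry the superscript $n$. The next toll is given by (1). Each toll is Lipschitz, so Lemma 2.1 ensures that the process can always continue.

A bar denotes an average over rounds $1,\dots,n$. Constants in $O(\cdot)$ depend on the network and the population, but not on the equilibria selected.

**Theorem 4.1 (All networks).** Under Assumptions 2.1 and 2.2, rule (1) satisfies

$$
\bar D_n=O\bigl(1/\sqrt{\log n}\bigr),\qquad \bar Z_n\le Z^{\mathrm{SO}}(\chi)+O(\bar\varepsilon_n).
$$

Here $\bar\varepsilon_n\to0$. If the $\nu_k$ have bounded densities, then $\bar\varepsilon_n=O(1/\sqrt{\log n})$.

**Theorem 4.2 (Repeated QRP).** Let the network be merging, and let Assumptions 2.1 and 2.2 hold. Under rule (1):

(a) $\displaystyle\frac1n\sum_{m\le n}\bigl(D^m+|Z^m-Z^{\mathrm{SO}}|\bigr)\to0$.

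(b) $G_1(P^n)\to Z^{\mathrm{SO}}$.

(c) Suppose also that a route starts at every link and that $\bar\mu_i=\mu_i-\sum_{j:j^+=i}\mu_j>0$ for every $i$. Then the $L^1$ distance from $P^n$ to the set of optimal tolls tends to zero.

The condition in (c) holds in the corridors analyzed by Sakai et al. (2022), whose capacities decrease upstream. If the optimal toll is unique there, it equals the limit of (1). This identity takes the place of the QRP when the original equality fails. In a merging network, the rule is a form of on-ramp pricing: each ramp needs only its own delay to the destination.

Models with finitely many values of time violate Assumption 2.2. A small lottery over discounts covers them.

**Corollary 4.1.** Let only Assumption 2.1 hold, and fix $\delta>0$. Give each commuter a permanent factor $\xi$, uniform on $[1/(1+\delta),1]$ and independent of type, and charge $\xi P^n$. Then $\bar D_n\to0$ and $\limsup\bar Z_n\le(1+\delta)Z^{\mathrm{SO}}(\chi)$.

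### 4.2. A one-bit rule under logit choice

The bound in Theorem 4.1 decreases slowly. Under logit choice, a coarser observation gives a polynomial rate. Consider the rule

$$
P^1=0,\qquad P^{n+1}(z)=\frac1n\sum_{m=1}^n\sqrt m\ \mathbf 1[V^m(z)>0]. \tag{7}
$$

The standard logit measure of total cost is $Z_\sigma=Z+\sigma\int\bigl(\int p\log p\bigr)d\nu$. Define $Z_\sigma^{\mathrm{SO}}(\theta)$ by adding the same term to the objective of $[\mathrm{DSO}(\theta)]$.

**Theorem 4.3.** Let Assumption 2.1 hold, and let an arbitrary logit equilibrium with fixed $\sigma>0$ occur in each round. Under rule (7), the average number of delayed commuters is $O(n^{-1/2})$, and

$$
\frac1n\sum_{m\le n}Z^m_\sigma\le Z_\sigma^{\mathrm{SO}}(\chi)+O\Bigl(\frac{\log n}{\sqrt n}\Bigr).
$$

The constants depend on $\sigma$, but the rule does not.

## 5. Limits of pricing in networks with diverges

One might attribute the factor $\chi$ to the manager's lack of information. The next theorem shows that even a fully informed manager faces it, because a toll can have several equilibria.

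We say that routes *never rejoin* if the links common to any two routes are consecutive on both. Every corridor has this property, whatever its entrances and exits.

**Theorem 5.1.** Fix the links, free-flow times and routes. Put $h=\chi$ if routes never rejoin, and $h=\min\{\chi,2\}$ otherwise. For every $\theta\in[1,h)$, there are capacities, a horizon, a population satisfying Assumptions 2.1 and 2.2, and a number $m>0$ such that:

(a) $Z^{\mathrm{SO}}(\theta)=0$;

(b) every Lipschitz toll $P\ge0$ has a DUE with $Z\ge m$.

The example uses a group that can choose among exits. If the group travels early along the longest route, it creates queues at $h$ successive bottlenecks. These queues spoil all the trips it would prefer, so traveling early is an equilibrium. A toll high enough to prevent this drives away a second group that ought to travel.

Theorems 4.2 and 5.1 together give the characterization.

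**Corollary 5.1.** For nonnegative Lipschitz tolls based on route and entry time, the repeated QRP holds if and only if the layout is merging.

For a corridor with $N$ bottlenecks, the best capacity factor that can be guaranteed is thus $1$ in the morning layout and $N$ in the evening layout.

## 6. Conclusion

Queueing delays need not equal optimal tolls, but in merging networks repeated observation of them is enough to attain the DSO. This holds for general schedule preferences and continuously distributed values of time, and it does not depend on which equilibria occur. With diverges, the same rule loses at most the factor $\chi$ in capacity, which is unavoidable when routes never rejoin.

The results have limits. We assume that an equilibrium is reached between toll revisions and do not model the adjustment to it. Costs and delays converge on average, so exceptional rounds are possible. The lower bound uses the full class of preferences in Section 2 and does not cover real-time controls. It remains open whether deterministic commuters admit a polynomial rate, and whether rule (1) needs Assumption 2.2.

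## Appendix A. List of notations

| Symbol | Meaning |
|---|---|
| $z=(r,s)$, $o$ | Trip; outside alternative |
| $q$, $\mathcal X$ | Trip rates; set of queue-free rates |
| $w_i$, $V$, $\bar V$ | Link delay; trip delay; bound on trip delay |
| $a$, $A$ | Bounds on the marginal cost of delay |
| $M$ | Bound on the reservation cost in money |
| $Z$, $D$ | Total cost excluding tolls; total delay |
| $R$, $H$, $G_\theta$ | Minimum free-flow cost including tolls; maximum queue-free revenue; dual objective |
| $\chi$, $i^+$ | Diverge index; successor of a nonterminal link |

## Appendix B. Proofs of propositions

### B.1. Proof of Lemma 2.1

*Continuity of delays.* Let $N_{i,r}^{\rm in}$ and $N_{i,r}^{\rm out}$ be the cumulative flows of route $r$ into and out of bottleneck $i$, and let $N_i^{\rm in}=\sum_rN_{i,r}^{\rm in}$. The FIFO point queue satisfies

$$
\mu_iw_i(t)=\sup_{t'\le t}\bigl[N_i^{\rm in}(t)-N_i^{\rm in}(t')-\mu_i(t-t')\bigr],\qquad N_{i,r}^{\rm out}(t+w_i(t))=N_{i,r}^{\rm in}(t).
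$$

The outflow curves are $\mu_i$-Lipschitz. Comparing two loadings in the supremum norm up to any fixed time therefore gives

$$
\mu_i\|w_i-\tilde w_i\|\le2\|N_i^{\rm in}-\tilde N_i^{\rm in}\|,\qquad
\|N_{i,r}^{\rm out}-\tilde N_{i,r}^{\rm out}\|\le\|N_{i,r}^{\rm in}-\tilde N_{i,r}^{\rm in}\|+\mu_i\|w_i-\tilde w_i\|.
$$

Induction over time steps equal to the shortest free-flow segment shows that $V$ is well defined. It also shows that $V$ depends continuously on the cumulative entry curves, in the supremum norm.

*DUE.* Let $s_j=j\Delta$ be a uniform grid on $[0,T]$. Consider the game with actions $o$ and $(r,s_j)$ for $j\ge1$. Commuters choosing $(r,s_j)$ are loaded uniformly over $[s_{j-1},s_j]$, and all incur the cost of trip $(r,s_j)$. A nonatomic game with finitely many actions and costs continuous in the type and the action distribution has an equilibrium distribution (Mas-Colell, 1984).

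If $(r,s_j)$ is used, some type finds it no more costly than $(r,s_{j-1})$. For $j=1$, this holds because $(r,0)$ is worse than $o$. Let $L$ be a common Lipschitz constant of $\alpha C_k+P$ in $s$. Then

$$
V(r,s_j)-V(r,s_{j-1})\le L\Delta/a.
$$

By FIFO, the commuters of this cell leave their last bottleneck within an interval of length $(1+L/a)\Delta$. All trip rates are therefore at most $(1+L/a)\max_i\mu_i$, uniformly in $\Delta$.

Let $\Delta\to0$ along a subsequence on which the distributions converge weakly. The rate bound persists, and the cumulative entry curves converge uniformly. Hence delays and costs converge uniformly, and each type's minimum over the grid converges uniformly to its minimum over all alternatives. The integral of cost minus minimum cost is zero in the limit, so the limit is a DUE.

*Logit equilibrium.* The outside alternative bounds every choice density by $e^{M/\sigma}$. Cumulative entry curves with total mass at most $Q$ and rates at most $Qe^{M/\sigma}$ form a compact convex set. The logit response maps this set continuously into itself, and Schauder's theorem gives a fixed point. ∎

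### B.2. Proof of Lemma 3.1

The function $\psi$ is increasing and subadditive, and

$$
v\psi'(v)\le\gamma,\qquad \psi(\kappa v)\le\psi(v)+\gamma\log\kappa\quad(\kappa\ge1). \tag{B.1}
$$

A *block* consists of a terminal link and all links that lead to it by successive steps $i\mapsto i^+$. The blocks are trees that partition the links. Each route passes through at most $\chi$ blocks and leaves each by its terminal link.

*Step 1: one block.* Shift the clocks of the links so that the free-flow times inside the block vanish. Let $u_i$ be the rate at which vehicles enter the block at link $i$. Let $U_i(t)$ be the delay, from $i$ to the exit of the block, of a vehicle reaching $i$ at time $t$. With $U_{i^+}=0$ for the terminal link,

$$
U_i(t)=w_i(t)+U_{i^+}(t+w_i(t)).
$$

FIFO gives $\dot U_i\ge-1$. Hence $U_i\ge w_i$ and $U_i\ge U_{i^+}$, and $U_i=U_{i^+}$ wherever $w_i=0$. In particular, $\{U_i>0\}\subset\bigcup_j\{w_j>0\}$ has measure at most $\bar V$. Since $U_i$ is Lipschitz and compactly supported,

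$$
\int(\dot U_i)_+=\int(\dot U_i)_-\le\bar V. \tag{B.2}
$$

Put $g_i=\psi(U_i)$. Flow conservation reads $u_i=x_i+\mu_i\dot w_i-\sum_{j^+=i}x_j$. The difference $g_i-g_{i^+}$ is nonnegative, and it is positive only where $w_i>0$, in which case $x_i=\mu_i$. Therefore

$$
\sum_i\int g_iu_i=\sum_i\mu_i\int(g_i-g_{i^+})+\sum_i\mu_i\int g_i\dot w_i.
$$

Integration by parts, together with $w_i\le U_i$, (B.1) and (B.2), gives

$$
\int g_i\dot w_i=-\int w_i\psi'(U_i)\dot U_i\ge-\gamma\bar V.
$$

Now take any $q^*\in\mathcal X$ and propagate it in free flow. Its entry rates into the block are $u_i^*=x_i^*-\sum_{j^+=i}x_j^*$, with $x_i^*\le\mu_i$. Thus

$$
\sum_i\int g_iu_i^*=\sum_i\int(g_i-g_{i^+})x_i^*\le\sum_i\int g_iu_i+\gamma\bar V\sum_i\mu_i. \tag{B.3}
$$

*Step 2: summing over blocks.* Consider the link $i$ at which route $r$ enters its $j$th block. Let $U_{r,j}(s)$ be the value of $U_i$ at the time when trip $(r,s)$ would reach $i$ in free flow. In the actual state, a commuter's delay in any block is at most that commuter's total delay. Summing (B.3) over blocks therefore gives

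$$
\sum_r\int\sum_j\psi(U_{r,j}(s))\,q_r^*(s)\,ds\le\chi\langle\psi(V),q\rangle+\gamma\bar V\sum_i\mu_i. \tag{B.4}
$$

*Step 3: shifts between blocks.* Fix $r$ and define

$$
\mathcal M_j(s)=\sup_{x>0}\frac1x\int_s^{s+x}(\dot U_{r,j})_+.
$$

The delay accumulated by trip $(r,s)$ in its first $j$ blocks satisfies $X_0=0$ and

$$
X_j=X_{j-1}+U_{r,j}(s+X_{j-1})\le(1+\mathcal M_j(s))X_{j-1}+U_{r,j}(s).
$$

Consequently $V(r,s)\le\prod_j(1+\mathcal M_j(s))\cdot\sum_jU_{r,j}(s)$. By (B.1) and subadditivity,

$$
\psi(V(r,s))\le\sum_j\psi(U_{r,j}(s))+\gamma\sum_j\log(1+\mathcal M_j(s)). \tag{B.5}
$$

The one-sided maximal function of an integrable $g\ge0$ exceeds $y$ on a set of measure at most $\|g\|_1/y$ (Riesz, 1932). By (B.2), the set $\{\mathcal M_j>y\}$ thus has measure at most $\bar V/y$, and

$$
\int_0^T\log(1+\mathcal M_j)\,ds\le\int_0^1\frac{T\,dy}{1+y}+\int_1^\infty\frac{\bar V\,dy}{y(1+y)}\le T+\bar V.
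$$

Integrate (B.5) against $q_r^*\le\max_i\mu_i$, sum over $r$ and apply (B.4). This proves (4) with

$$
\Gamma=\bar V\sum_i\mu_i+\chi|\mathcal R|(T+\bar V)\max_i\mu_i.
$$

For (5), fix $q^*$, take $\gamma=1/\log b$ and let $b\to\infty$. Then $\psi(V)\to\mathbf 1_{V>0}$ boundedly, and $\gamma\Gamma\to0$. ∎

### B.3. Proof of Proposition 3.1

Take any DUE under the toll, with delays $V$ and delayed mass $Y=\langle\mathbf 1_{V>0},q\rangle$. If some minimizer of $\alpha c_k+P$ has zero delay, that type strictly prefers it to every delayed trip. Hence delayed commuters belong to types whose minimizers all lie in $\{V>0\}$.

The DUE with rates $q^*$ has no queues, so in it these types choose such minimizers. By (5),

$$
Y\le\langle\mathbf 1_{V>0},q^*\rangle\le H(\mathbf 1_{V>0})/\theta\le\chi Y/\theta.
$$

Since $\theta>\chi$, we have $Y=0$. ∎

### B.4. Proof of Lemma 3.2

Write $\psi=\psi_n$, $\gamma=\gamma_n$, $\ell=n^{-1/4}$ and $\kappa=A/a$. Choose $n_0\ge2$ so that, for all $n\ge n_0$,

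$$
n\gamma\le A(n-1),\qquad2M\gamma\le1,\qquad\ell<\underline\alpha,\qquad\ell^2\le\bar V.
$$

Since $(1+\sqrt n)^2\ge n+1$, we have $\psi(\ell^2)\ge1/(2\gamma)$. Concavity then gives

$$
v\le2\bar V\gamma\,\psi(v)\qquad(0\le v\le\bar V). \tag{B.6}
$$

Fix a group and omit its index. Let

$$
\rho(\alpha)=\min_z[\alpha c(z)+P(z)],\qquad e(z)=\alpha c(z)+P(z)-\rho(\alpha)\ge0.
$$

*Step 1: near ties.* On $(0,\infty)$, the function $\rho$ is concave. Its slopes lie in $[0,\bar c]$, because a minimizer is no worse than $o$ and $P\ge0$. Define

$$
J(\alpha)=\frac{2\rho(\alpha)-\rho(\alpha+\ell)-\rho(\alpha-\ell)}{\ell}\ge0.
$$

The measure $-\rho''$ has mass at most $\bar c$, and $J(\alpha)$ is at most its mass on $[\alpha-\ell,\alpha+\ell]$. By Fubini's theorem, summed over groups,

$$
\overline\alpha\int J\,d\nu\le M\omega(\ell). \tag{B.7}
$$

For any alternatives $y$ and $z$, we have $\rho(\alpha+\ell)\le\rho(\alpha)+e(z)+\ell c(z)$ and $\rho(\alpha-\ell)\le\rho(\alpha)+e(y)-\ell c(y)$. Adding these inequalities gives

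$$
c(y)-c(z)\le J(\alpha)+\bigl(e(y)+e(z)\bigr)/\ell. \tag{B.8}
$$

*Step 2: one commuter.* The contribution of a commuter to the left side of (6) is

$$
\min_z\bigl[(n-1)e(z)+\alpha c(z)+f(z)\bigr]. \tag{B.9}
$$

Let $y$ be the commuter's equilibrium choice. Fix any $z$ and put $u=V(z)+e(z)/A$. The equilibrium condition and Assumption 2.1 imply

$$
e(y)+aV(y)\le e(z)+AV(z)=Au.
$$

Thus $e(y)\le Au$, $e(z)\le Au$ and $V(y)\le\kappa u$. Since $\psi$ is $n\gamma$-Lipschitz and satisfies (B.1),

$$
(n-1)e(z)+f(z)\ge\psi(u)\ge f(y)-\gamma\log\kappa. \tag{B.10}
$$

If $u\le\ell^2$, then (B.8) gives $\alpha(c(y)-c(z))\le\overline\alpha(J+2A\ell)$. If $u>\ell^2$, then $\psi(u)\ge1/(2\gamma)$. Since $y$ is no worse than $o$, in that case

$$
\alpha(c(y)-c(z))\le M\le2M\gamma\,\psi(u).
$$

In both cases, the first inequality of (B.10) bounds the bracket in (B.9) from below by

$$
\alpha c(y)+(1-2M\gamma)\psi(u)-\overline\alpha(J+2A\ell).
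$$

By (B.6), $\alpha c(y)\ge\alpha C(y,V(y))-2A\bar V\gamma f(y)$. Using the second inequality of (B.10) as well, we find that (B.9) is at least

$$
\alpha C(y,V(y))+\bigl(1-2(M+A\bar V)\gamma\bigr)f(y)-\gamma\log\kappa-\overline\alpha(J+2A\ell).
$$

Integrating with respect to $\pi$, and using (B.7) and $\ell=O(\gamma)$, proves (6). ∎

### B.5. Proof of Theorem 4.1

The following lemma is also used for logit choice. Write $P^{n+1}=\frac1n\sum_{m\le n}f^m$ and $F^n=\langle f^n,q^n\rangle\ge0$.

**Lemma B.1.** Let $\epsilon_n>0$ be nonincreasing and tend to zero. Suppose that $R(P^n)$ and $Z^n$ are uniformly bounded, that $H(f^n)\le\chi F^n+O(\epsilon_n)$, and that for all large $n$,

$$
nR(P^{n+1})-(n-1)R(P^n)\ge Z^n+(1-K\epsilon_n)F^n-K\epsilon_n.
$$

Then $\sum_{m\le n}F^m=O(n)$ and $\bar Z_n\le G_\chi(P^{n+1})+O(\bar\epsilon_n)$.

*Proof.* Telescoping, and absorbing finitely many initial rounds into the error, gives

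$$
nR(P^{n+1})\ge n\bar Z_n+\sum_{m\le n}(1-K\epsilon_m)F^m-O(n\bar\epsilon_n).
$$

Eventually $K\epsilon_m\le1/2$, so the boundedness of $R$ and $Z^m$ yields $\sum_{m\le n}F^m=O(n)$. Summation by parts then shows that, for every nonincreasing positive sequence $\eta_m$,

$$
\sum_{m\le n}\eta_mF^m=O\Bigl(\sum_{m\le n}\eta_m\Bigr). \tag{B.11}
$$

Apply this with $\eta=\epsilon$. By sublinearity of $H$, we also have $\sum_{m\le n}F^m\ge nH(P^{n+1})/\chi-O(n\bar\epsilon_n)$. Substituting both estimates proves the claim. ∎

For rule (1), $R(P^n)$ and $Z^n$ lie in $[0,MQ]$. Lemmas 3.1 and 3.2 supply the other hypotheses with $\epsilon_n=\varepsilon_n$. Together with (3), this gives

$$
\bar Z_n\le G_\chi(P^{n+1})+O(\bar\varepsilon_n)\le Z^{\mathrm{SO}}(\chi)+O(\bar\varepsilon_n). \tag{B.12}
$$

By (B.6), $D^m\le2\bar V\gamma_mF^m$ for $m\ge n_0$. Hence (B.11) gives $\bar D_n=O(\bar\gamma_n)=O(1/\sqrt{\log n})$. With bounded densities, $\omega(\ell)=O(\ell)$, so $\varepsilon_n=O(\gamma_n)$. ∎

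### B.6. Proofs of Theorem 4.2 and Corollary 4.1

In a merging network, a route is determined by its first link. Shift each link's clock by its free-flow time to the destination. Write $q_i$ for the rate of the route starting at $i$, with $q_i=0$ if there is none.

*Parts (a) and (b).* Let $S_i$ consist of $i$ and all links upstream of it in its block. Flow conservation gives $\sum_{j\in S_i}q_j=x_i+\sum_{j\in S_i}\mu_j\dot w_j$. For every nonnegative $\varphi\in C_c^1(\mathbb R)$, it follows that

$$
\int\varphi\sum_{j\in S_i}q_j\le\mu_i\int\varphi+\|\dot\varphi\|_\infty D.
$$

Every weak limit of states with $D\to0$ is therefore feasible for $[\mathrm{DSO}(1)]$. Moreover, $Z\ge\int\alpha c_k\,d\pi$, and this integral is weakly continuous. By compactness, for each $\eta>0$ there is $d>0$ such that $D\le d$ implies $Z\ge Z^{\mathrm{SO}}-\eta$. Hence

$$
(Z^{\mathrm{SO}}-Z^m)_+\le\eta+Z^{\mathrm{SO}}D^m/d.
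$$

Since $\bar D_n\to0$ and $\eta$ is arbitrary, the average of the left side tends to zero. Combining this with (B.12) proves (a). Part (b) then follows from (B.12) and (3).

*Part (c).* Call a toll *ordered* if $P_i\ge P_{i^+}$ for all $i$, with $P_{i^+}=0$ for terminal links. Step 1 of B.2 shows that every $P^n$ is ordered. For an ordered toll and $q\in\mathcal X$,

$$
\langle P,q\rangle\le\sum_i\mu_i\int_0^T(P_i-P_{i^+})=\sum_i\bar\mu_i\int_0^TP_i.
$$

The rates $q_i=\bar\mu_i$ attain this bound, so it equals $H(P)$.

Let $L$ be a common Lipschitz constant of the functions $\alpha c_k(i,\cdot)$, and put

$$
\tilde P^n_i(s)=\min_{s'\in[0,T]}\bigl[P_i^n(s')+L|s-s'|\bigr].
$$

This toll is ordered and $L$-Lipschitz, satisfies $0\le\tilde P^n\le P^n$, and has $R(\tilde P^n)=R(P^n)$. Therefore

$$
0\le\sum_i\bar\mu_i\int_0^T(P_i^n-\tilde P_i^n)=G_1(\tilde P^n)-G_1(P^n)\le Z^{\mathrm{SO}}-G_1(P^n)\to0.
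$$

Trips with $s=0$ are never delayed, so $\tilde P_i^n(0)=0$. By the Arzelà–Ascoli theorem, the sequence $\tilde P^n$ is relatively compact in the supremum norm. Since $G_1$ is continuous in that norm, every limit point is optimal. This proves (c).

*Corollary 4.1.* A commuter with factor $\xi$ behaves like one with value of time $\alpha/\xi\in[\alpha,(1+\delta)\alpha]$. This modified population satisfies both assumptions. Its total cost is at least the true cost, and its optimum is at most $(1+\delta)Z^{\mathrm{SO}}(\chi)$. Theorem 4.1 gives the result. ∎

### B.7. Proof of Theorem 4.3

For a fixed type, replace the minimum cost by

$$
\rho(P)=-\sigma\log\int e^{-(\alpha c+P)/\sigma}=\min_p\Bigl\{\int(\alpha c+P)p+\sigma\int p\log p\Bigr\},
$$

where $p$ ranges over probability densities. Put $R(P)=\int\rho(P)\,d\nu$. Then (3) holds with $Z_\sigma^{\mathrm{SO}}$ in place of $Z^{\mathrm{SO}}$.

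In round $n$, write $P=P^n$, $\mathcal A=\{V^n>0\}$, $f=\sqrt n\,\mathbf 1_{\mathcal A}$ and $\Delta=\alpha(C(\cdot,V^n)-c)$. Let $p_0$ and $p$ be the minimizing densities for $P$ and $P+\Delta$, so that $p$ is the equilibrium density. Let $E_0$ denote expectation under $p_0$, and put $b=p_0(\mathcal A)$. The type's contribution to $Z^n_\sigma$ is

$$
\zeta=\rho(P+\Delta)-\int Pp.
$$

Both $\zeta$ and $\rho(P)$ lie in $[-\sigma\log(1+|\mathcal R|T),\,M]$.

Put $M_n=M+\sigma\log n$. Since $p_0\le e^{(M-P)/\sigma}$ and $xe^{-x/\sigma}\le\sigma$,

$$
E_0(P-M_n)_+\le\sigma|\mathcal R|T/n. \tag{B.13}
$$

We have $0\le\Delta\le A\bar V\mathbf 1_{\mathcal A}$. Hence $p\ge p_0$ outside $\mathcal A$, $p(\mathcal A)\le b$, and $\rho(P+\Delta)\le\rho(P)+A\bar Vb$. By (B.13), $\int Pp\ge E_0P-M_nb-O(1/n)$. Thus

$$
\rho(P)-E_0P\ge\zeta-(A\bar V+M_n)b-O(1/n). \tag{B.14}
$$

Next, $\rho(P^{n+1})=\rho(P)-\sigma\log E_0e^X$, where $X=(P-f)/(n\sigma)$. Since $P\le\sqrt n$, we have $X\le1$ for $n\ge\sigma^{-2}$, and then $\log E_0e^X\le E_0(X+X^2)$. Also,

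$$
E_0(P-f)^2\le nb+\sqrt n\,E_0P,\qquad E_0P\le M_n+O(1/n).
$$

With $\epsilon_n=(2+\log n)/\sqrt n$, which is nonincreasing, these estimates and (B.14) give

$$
\begin{aligned}
n\rho(P^{n+1})-(n-1)\rho(P)&\ge\rho(P)-E_0P+(\sqrt n-1/\sigma)b-O(\epsilon_n)\\
&\ge\zeta+(\sqrt n-1/\sigma-A\bar V-M_n)\,b-O(\epsilon_n).
\end{aligned}
$$

For a suitable $K$ and all large $n$, the coefficient of $b$ is at least $(1-K\epsilon_n)\sqrt n>0$. We may therefore replace $b$ by $p(\mathcal A)$. Integration over types gives the main hypothesis of Lemma B.1 for $Z_\sigma^n$, and (5) gives $H(f^n)\le\chi F^n$.

The cost bound follows because $\bar\epsilon_n=O(\log n/\sqrt n)$. The number of delayed commuters in round $m$ is $F^m/\sqrt m$, whose average is $O(n^{-1/2})$ by (B.11). ∎

### B.8. Proof of Theorem 5.1

*Step 1: the routes.* We may assume $\chi\ge2$. We first find a route $r$, links $i_1,\dots,i_h$ in this order on $r$, and routes $r_1,\dots,r_h=r$ such that $r_j$ contains $i_j$ but none of $i_{j+1},\dots,i_h$.

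Suppose that $r$ continues beyond a terminal link. Another route through that link then ends there or continues differently. Since that route repeats no node, it does not contain the next link of $r$. This gives the configuration for $h=2$. If routes never rejoin, that route avoids all later links of $r$. The terminal links of a route attaining $\chi$ then give the configuration for $h=\chi$.

*Step 2: the instance.* Choose the time unit so that all free-flow route times are at most $1/4$. Take $\Lambda\ge10$ with $h(1-4/\Lambda)\ge\theta$, and put

$$
t_j=\Lambda^{j+1}\ \ (0\le j\le h),\qquad\mu_{i_j}=1/t_j,\qquad I_j=[3t_{j-1},\,t_j-2],\qquad T=t_h.
$$

Give the other links capacities so large that their reciprocals sum to at most $1/8$.

There are two groups, each with $\alpha$ uniform on $[1,2]$. Their masses are $1$ and $m=1/(2\theta t_h)$, so $Q\le2$. Put $B=2\bar V+8$.

Group 1 has $\bar c_1=B/2$. Define

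$$
E=1+v+B\operatorname{dist}(s,[1,2])\ \text{ on }r,\qquad E=B+v\ \text{ on all other routes}.
$$

Its cost is $C_1=\min\{E,\ B(v+\operatorname{dist}(s,I_j))\}$ on $r_j$, and $C_1=E$ on the remaining routes.

Group 2 has $\bar c_2=1$. Its cost is $v+8\operatorname{dist}(s,[5/4,7/4])$ on $r$, and $2+v$ on all other routes. Both assumptions hold.

*Step 3: the optimum.* Send group 2 along $r$ during $[5/4,7/4]$ at rate $1/(\theta t_h)$. Send group 1 along $r_j$ during $I_j$ at rate at most $1/(\theta t_j)$. There is enough room, because

$$
\sum_j\frac{|I_j|}{\theta t_j}\ge\frac h\theta\Bigl(1-\frac4\Lambda\Bigr)\ge1.
$$

Every link of $r_j$ has capacity at least $1/t_j$. The windows are more than one time unit apart, so their flows never meet. This state is feasible for $[\mathrm{DSO}(\theta)]$ and has zero cost, which proves (a).

*Step 4: high tolls.* Suppose that $P(r,s)>2$ for all $s\in[1,2]$. Then group 2 strictly prefers $o$ to every trip. A DUE exists by Lemma 2.1, and it has $Z\ge m$.

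*Step 5: other tolls.* Otherwise, replace $C_1$ by $E$ and take a DUE of the modified game. Some trip on $r$ costs a member of group 1 at most $\alpha(1+\bar V)+2<\alpha B/2$. The whole group therefore takes $r$, with $s\in(1/2,5/2)$ and $E<B/2$.

The delay at $i_l$ is at most $2t_l$, and the delays on the remaining links total at most $1/4$. So group 1 enters after time $0$, and all its members reach $i_j$ by time

$$
\frac52+\frac14+2\sum_{1\le l<j}t_l\le3t_{j-1}-2.
$$

The group has mass $1$, so it cannot finish passing $i_j$ before time $t_j$.

Consider a trip $(r_j,s)$ with $\operatorname{dist}(s,I_j)<1$. It reaches $i_j$ no earlier than $s-1/4>3t_{j-1}-2$, behind the whole of group 1. By FIFO, it arrives no earlier than $t_j$. Since $s<t_j-1$, its delay exceeds $1$. Thus

$$
B\bigl(V(r_j,s)+\operatorname{dist}(s,I_j)\bigr)\ge B\qquad\text{for all }j\text{ and }s.
$$

Restoring $C_1$ therefore leaves the costs of the chosen trips unchanged and creates no profitable deviation. The state is a DUE of the original game. Since $E\ge1$, it has $Z\ge1\ge m$, which proves (b). ∎
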